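# Exploration from Bellman Inequalities: Auction Actor-Critic Methods for Online RL without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for online reinforcement learning (RL) with function approximation typically require a class that solves the Bellman equation of one fixed Markov decision process (MDP). Starting from the primal-dual view of optimism, we show that a Bellman *inequality* is enough. Call an actor-critic pair a certificate if the critic never exceeds its own one-step backup under the actor. We propose an auction actor-critic method that competes with the best certificate in an arbitrary class of $N$ pairs. Its regret is $\widetilde O(H^{3/2}\sqrt{CAT\log N})$ over $T$ episodes of length $H$ with $A$ actions. The only structural assumption is that every next-state distribution has density at most $C$ with respect to an unknown measure; in rank-$d$ MDPs, $C\le 2d$. No realizability or Bellman completeness is needed, and the environment may be non-Markovian and adaptively adversarial. The joint dependence on $C$, $T$ and $\log N$ is optimal up to logarithmic factors. Consequences include an oracle inequality in which misspecification is not amplified, and $\sqrt T$ regret with general function approximation in Markov games whose opponent is never observed.

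## 1 Introduction

The theory of exploration with function approximation rests on the Bellman equation. The learner is given a class that contains a true value function (realizability), and usually the class must also be closed under Bellman backups (completeness). It acts on an optimistic candidate and discards the candidates that violate the equation. This template leaves little room for a crude class, for a state that omits relevant information, or for other agents who change the dynamics.

Yang et al. (2025) recently gave the template an optimization reading. They observed that the objective of MEX (Liu et al., 2023) is a regularized Lagrangian for maximizing the initial value subject to the Bellman equation. From this they derived the value-incentivized actor-critic (VAC) method. Its analysis needs realizability so that the primal problem is feasible, and completeness so that the multiplier can be fitted.

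Once exploration is written as a maximization, half of the constraint looks unnecessary. A critic that lies *below* its own backup already proves that its actor earns at least the critic's initial value. Such certificates are far more plentiful than value functions. They may be zero wherever the actor does not go, they may ignore details of the state, and they may hold for many dynamics at once. This leads to the following question.

> *If a function class contains a certificate that some value is attainable, can an online learner attain that value, with no other assumption on the class?*

### 1.1 Our contribution

We show that it can, provided that transitions are smooth.

- *Nonnegative multipliers as shares of control.* Relaxing the constraint of VAC to an inequality makes its multiplier nonnegative. We do not fit this multiplier by regression. We normalize it across candidates with a common price, so that it determines both who acts and who is tested.

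- *Regret against the best certificate.* The resulting auction actor-critic (AAC) method has regret $\widetilde O(H^{3/2}\sqrt{CAT\log N})$ in every smooth environment, including history-dependent and adversarial ones (Theorem 1). A lower bound matches the dependence on $C$, $T$ and $\log N$ (Theorem 2).

- *Misspecification and hidden opponents.* For any class, AAC competes with each pair's claimed value minus its one-sided Bellman violations. The violations enter with coefficient one and need not be known (Corollary 1). In zero-sum Markov games, AAC secures every certified value without seeing the opponent's actions (Corollary 2).

These results are statistical. AAC stores no past transitions, but it enumerates the class and takes time polynomial in $N$ per step.

### 1.2 Related work

**Exploration under Bellman equations.** GOLF (Jin et al., 2021; Xie et al., 2023), model-free MEX and VAC assume realizability and completeness. Under low Bellman rank, OLIVE (Jiang et al., 2017) dispenses with completeness, and AVE (Dong et al., 2020) attains $\sqrt T$ regret. Both need a fixed environment and a candidate whose average Bellman errors vanish, exactly or approximately. Completeness can also be traded for a class of density ratios (Amortila et al., 2024b) or for a local simulator (Mhammedi et al., 2024), again under realizability. Existing misspecified guarantees charge for errors of both signs (Amortila et al., 2024a; Hong et al., 2026). With a policy class and no critic, exponential lower bounds apply (Krishnamurthy et al., 2025).

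**Bellman inequalities and adversarial dynamics.** Bellman inequalities underlie linear programming methods for planning (de Farias and Van Roy, 2003) and offline RL (Yang et al., 2026), where exploration does not arise. Against an unobserved opponent, Tian et al. (2021) obtain $T^{2/3}$ regret relative to the Nash value in tabular games. Appel and Kosoy (2025) develop a model-based theory of robust decision making, which gives $\sqrt T$ regret for tabular robust MDPs. Value-based results for games with general function classes observe the opponent and assume completeness (Jin et al., 2022). To our knowledge, no earlier method competes with Bellman subsolutions at a cost logarithmic in the size of a general class, even in a fixed low-rank MDP.

**Smoothness and auctions.** For MDPs, our assumption is pushforward coverability (Xie and Jiang, 2021; Mhammedi et al., 2024). For adaptive environments, it is the condition of smoothed online learning (Haghtalab et al., 2021; Block et al., 2022). The idea of letting hypotheses bid for control comes from Baum (1999). Oesterheld et al. (2023) use it to match reward guarantees asymptotically in one-step problems. We also borrow monotone price adjustment from Bertsekas (1988), halving from Littlestone (1988), and the control of importance weights by mixing policies from Dudík et al. (2011). The new elements are the soft price and the handicaps of Section 3.1, which together keep the cost logarithmic in $N$ and polynomial in $H$.

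**Paper organization and notation.** Section 2 sets up the problem, Section 3 presents the method and its guarantees, and Section 4 concludes. Proofs are in the appendix. We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$, and $\Delta(\mathcal A)$ for the distributions on $\mathcal A$. The notation $\widetilde O$ hides factors polylogarithmic in $HT/\delta$.

## 2 Background and Motivation

### 2.1 Background

**Episodic environments.** The learner plays $T\ge2$ episodes of $H$ steps, with a measurable state space $\mathcal S$ and a set $\mathcal A$ of $A$ actions. Each episode starts at a fixed state $s_1$; a random start is modeled by one extra step.

At step $h$ of episode $t$, the *history* $\mathfrak h$ consists of all states, actions and rewards observed so far, over all episodes, and ends with the current state $s_{t,h}$. The learner picks $a_{t,h}$ and observes
$$(r_{t,h},s_{t,h+1})\sim P(\cdot\mid\mathfrak h,a_{t,h}),\qquad r_{t,h}\in[0,1].$$
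The kernel $P$ is unknown and may depend on the whole history. This covers MDPs, partially observed MDPs and games against adaptive opponents. Conditions on histories are required only for those that can occur.

**Certificates.** The learner is given a class $\mathcal F$ of $N$ pairs $f=(V^f,\pi^f)$. The critics are $V_h^f:\mathcal S\to[0,1]$, with $V^f_{H+1}=0$, and the actors are $\pi_h^f:\mathcal S\to\Delta(\mathcal A)$. This normalization suits returns in $[0,1]$; for values in $[0,H]$, multiply our bounds by $H$. A pair $(Q,\pi)$ as in VAC gives the critic $V_h(s)=\sum_a\pi_h(a|s)Q_h(s,a)$.

The *claim* of $f$ is $v^f=V^f_1(s_1)$. For a history $\mathfrak h$ that ends in state $s$ at step $h$, the Bellman residual of $f$ is
$$\mathcal E_h(f,\mathfrak h)=V_h^f(s)-\sum_{a}\pi_h^f(a|s)\,\mathbb E_{(r,s')\sim P(\cdot|\mathfrak h,a)}\big[r+V_{h+1}^f(s')\big].$$
We call $f$ a **certificate** if $\mathcal E_h(f,\mathfrak h)\le0$ for all $h$ and $\mathfrak h$. By telescoping, the actor of a certificate has expected return at least $v^f$ in every episode.

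**Goal: regret against the best certificate.** Let $v^\star$ be the largest claim of a certificate in $\mathcal F$, or zero if there is none. The learner does not know which pairs are certificates, and aims to minimize
$$\mathsf{Regret}(T)=Tv^\star-\sum_{t=1}^T\sum_{h=1}^Hr_{t,h}.\tag{1}$$
In an MDP with $(V^\star,\pi^\star)\in\mathcal F$, this is the usual regret, measured with realized rewards.

The benchmark cannot be raised to the value of the best actor. Consider an environment with a single observed state that rewards one secret sequence of $H$ binary actions. The $2^H$ open-loop actors include an optimal one, but finding it takes $\Omega(2^H)$ episodes.

### 2.2 Motivation: revisiting VAC with an inequality constraint

In an MDP with Bellman operators $\mathcal T_h^\pi$, VAC starts from maximizing the initial value subject to Bellman consistency. Our benchmark is the value of the relaxed problem
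$$\max_{f\in\mathcal F}\ v^f\qquad\text{s.t.}\qquad V_h^f\le\mathcal T_h^{\pi^f}V_{h+1}^f\quad\text{for all }h\in[H].$$

**Why equalities do not suffice.** Take one step and two actions with deterministic rewards $(0.9,0.6)$. Let the candidate $Q$-functions be $(0.9,0)$ and $(0,1)$, with greedy actors. The first is a certificate with claim $0.9$. VAC begins with the second and observes $0.6$. The squared residuals of the two candidates are $0.36$ and $0.16$, so VAC never switches and its regret is $0.3T$.

Making the tests one-sided also breaks the standard analysis. Arguments based on Bellman rank express a new state distribution as a *signed* combination of old ones, and inequalities do not survive negative coefficients.

**The multiplier.** With a quadratic dual regularizer, the constraint at a state contributes
$$\inf_{\lambda\ge0}\Big\{\lambda\big(\mathcal T_h^{\pi^f}V^f_{h+1}-V_h^f\big)+\frac\beta2\lambda^2\Big\}$$
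to the Lagrangian. The minimizer is
$$\lambda=\frac{(V_h^f-g)_+}{\beta}\qquad\text{with}\qquad g=\mathcal T_h^{\pi^f}V_{h+1}^f.\tag{2}$$
VAC uses this form without the positive part, and fits $g$ by regression. That step is where it needs completeness.

A certificate, however, passes the test given by *every* nonnegative multiplier, so we are free to choose $g$ differently. We use one function $g$ for all candidates, and choose it so that their multipliers have a fixed average.

## 3 Auction Actor-Critic Method

### 3.1 Algorithm development

The main subroutine is an auction among a set $\mathcal G\subseteq\mathcal F$. It maintains a live set $\mathcal L\subseteq\mathcal G$ and a *handicap* $u_h^f\in[0,1]$ for each candidate and step. For numbers $(z^f)$, write
$$\langle z\rangle=\frac1{|\mathcal G|}\sum_{f\in\mathcal L}z^f.$$
The denominator stays fixed as $\mathcal L$ shrinks.

**Critic: a common price.** At state $s$, candidate $f$ bids $V_h^f(s)-u_h^f$. The price is
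$$g_h(s)=\min\Big\{g\ge0:\ \big\langle(V_h(s)-u_h-g)_+\big\rangle\le A\beta\Big\},\qquad g_{H+1}=0.\tag{3}$$
Following (2), put $x^f=(V_h^f(s)-u_h^f-g_h(s))_+/\beta$. Then $g_h(s)\in[0,1]$ and $x^f\le1/\beta$. By continuity, $\langle x\rangle=A$ whenever $g_h(s)>0$.

**Actor: shares of control.** When the price is positive, control is divided among the candidates that bid above it.

**Lemma 1.** *Let $x^f\ge0$ satisfy $\langle x\rangle=A$, and let $\pi^f\in\Delta(\mathcal A)$ for $f\in\mathcal L$. There exist $\lambda^f\ge0$ with $\langle\lambda\rangle=1$ such that the mixture $\bar\pi=\langle\lambda\pi\rangle$ satisfies*
$$\lambda^f\pi^f(a)\le x^f\,\bar\pi(a)\qquad\text{for all }f\in\mathcal L,\ a\in\mathcal A.$$

These constraints are linear in $\lambda$, and we fix a measurable rule for choosing a solution. The learner applies the lemma to the actors $\pi_h^f(\cdot|s)$ and draws $a\sim\bar\pi$. It then gives candidate $f$ the weight $m_h^f=\lambda^f\pi_h^f(a|s)/\bar\pi(a)$, so that
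$$\langle m_h\rangle=1,\qquad 0\le m_h^f\le x^f\le1/\beta.\tag{4}$$

**Two accounts.** A candidate in control can cause a loss in two ways. It can violate its own Bellman inequality, or it can lead to a state that it values above the next price. We record the two separately:
$$\Delta X_h^f=m_h^f\big(V_h^f(s_h)-r_h-V_{h+1}^f(s_{h+1})\big)-\frac\beta2(m_h^f)^2,\tag{5}$$
$$\Delta Y_h^f=m_h^f\big(V_{h+1}^f(s_{h+1})-g_{h+1}(s_{h+1})-u_h^f\big)-\frac\beta2(m_h^f)^2.\tag{6}$$
Losses of the first kind refute the candidate. Losses of the second kind can happen to a certificate too, so they only raise its handicap.

Handicaps are needed because (3) controls only the *average* excess over the price, while the candidates in control may be far from average. Once each candidate is charged for its own excess, the costs of successive steps add up instead of multiplying.

Let $C$ be the constant of Assumption 1 below, or any upper bound on it. For a confidence level $\delta\in(0,1)$, set
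$$K=1+\lceil2H\log T\rceil,\qquad\iota=\log\frac{2HKT^2}\delta,\qquad M=1+\lfloor\log_2N\rfloor,\qquad\Lambda=96H\sqrt{CAK\iota M}.$$

---

**Algorithm 1: $\mathsf{Auction}(\mathcal G,n)$**

**Initialization:** $\beta=\sqrt{K\iota/(CAn)}$, $\Theta=8\iota/\beta$, $\mathcal L=\mathcal G$, and $u_h^f=X^f=Y_h^f=0$ for all $f,h$.

Repeat for at most $n$ episodes, while $|\mathcal L|>|\mathcal G|/2$:

1. For $h=1,\dots,H$, compute $g_h(s_h)$. If it is zero, play a fixed action and set all $m_h^f=0$. Otherwise play $a_h\sim\bar\pi$ and set $m_h^f$ as above.
2. For all $f\in\mathcal L$ and $h\in[H]$, add $\Delta X_h^f$ to $X^f$ and $\Delta Y_h^f$ to $Y_h^f$.
3. Whenever $Y_h^f>\Theta$, raise $u_h^f\leftarrow\min\{1,(1+1/H)u_h^f+1/T\}$ and reset $Y_h^f\leftarrow0$.
4. Remove from $\mathcal L$ every $f$ with $X^f>\Theta$.

**Return** $\mathcal L$.

---

The outer loop supplies the value incentive, by trying higher claims first.

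---

**Algorithm 2: Auction actor-critic (AAC)**

Set $\varepsilon=\Lambda/\sqrt T$, and stop as soon as $T$ episodes have been played.

For each target $v=1,\,1-\varepsilon,\,1-2\varepsilon,\dots$:

1. Set $\mathcal G\leftarrow\{f\in\mathcal F:v^f\ge v\}$ and $n\leftarrow1$.
2. While $\mathcal G\neq\emptyset$, run $\mathcal L\leftarrow\mathsf{Auction}(\mathcal G,n)$. If $|\mathcal L|\le|\mathcal G|/2$, set $\mathcal G\leftarrow\mathcal L$ and $n\leftarrow1$. Otherwise set $n\leftarrow2n$.

---

### 3.2 Theoretical guarantees

We make a single assumption.

**Assumption 1 (smooth transitions).** There are $C\ge1$ and *unknown* probability measures $\mu_2,\dots,\mu_H$ on $\mathcal S$ such that, for every $h<H$, every history $\mathfrak h$ at step $h$ and every action $a$,
$$P(s'\in E\mid\mathfrak h,a)\le C\mu_{h+1}(E)$$
for all events $E$ in the $\sigma$-algebra generated by the critics $\{V_{h+1}^f\}_{f\in\mathcal F}$.

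The assumption holds with $C=2d$ whenever the next-state laws at each step span a space of dimension at most $d$ (Lemma 4). Examples are linear MDPs, low-rank MDPs with unknown features, and partially observed MDPs with $d$ hidden states. The mixing coefficients may change adversarially, and rewards are unrestricted. The assumption also holds with $C=Z$ in *any* environment if the critics are constant on the cells of a common partition of size $Z$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\mathcal F$ be any class of $N$ actor-critic pairs. For any $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathsf{Regret}(T)\le(3+\log T)\,\Lambda\sqrt T=O\Big(H^{3/2}\sqrt{CAT\log(2N)}\ \log^2\frac{HT}\delta\Big).$$

For comparison, the state-action coverability of a smooth MDP is at most $CA$. With realizability and completeness, GOLF then has regret $\widetilde O(H\sqrt{CAT\log N})$ (Xie et al., 2023). Theorem 1 removes both assumptions, along with stationarity and the Markov property, at the cost of a factor $\sqrt H$.

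The dependence on $C$, $T$ and $\log N$ cannot be improved, even in realizable MDPs.

**Theorem 2.** *Let $C=2^{H-1}\ge32$, let $J\ge32$ be an integer, and let $T\ge C\log J$. There is a class of $N=CJ$ pairs with two actions such that every learner has*
$$\mathbb E[\mathsf{Regret}(T)]\ge\tfrac1{36}\sqrt{CT\log J}$$
*in some MDP that satisfies Assumption 1 and whose optimal pair belongs to the class.*

**Extension to approximate certificates.** Let $\zeta_h(f)=\sup_{\mathfrak h}\mathcal E_h(f,\mathfrak h)_+$ be the largest violation of $f$ at step $h$. Let $\widetilde{\mathcal F}$ consist of the pairs with actor $\pi^f$ and critics $(V_h^f-\sum_{k\ge h}z_k)_+$, over all $f\in\mathcal F$ and $z\in\{0,1/T,\dots,1\}^H$.

**Corollary 1.** *Under Assumption 1, with probability at least $1-\delta$, AAC run on $\widetilde{\mathcal F}$ satisfies*
$$\sum_{t,h}r_{t,h}\ \ge\ T\max_{f\in\mathcal F}\Big\{v^f-\sum_{h=1}^H\zeta_h(f)\Big\}-\widetilde O\Big(H^{3/2}\sqrt{CAT(\log N+H)}\Big).$$

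Slack in the inequalities is not charged, and violations are not multiplied by any function of $C$ or $A$. For instance, suppose that in an MDP some critic is uniformly within $\epsilon$ of the value function of its actor. Then the benchmark is at least that actor's value minus $2H\epsilon$. The corollary also covers infinite classes. Passing to a $1/T$-net, taken uniformly over states and in $\ell_1$ for the actors, loses only $O(H)$ in total reward.

**Extension to games with a hidden opponent.** Consider a zero-sum Markov game with simultaneous moves, rewards $r_h(s,a,b)$ and transitions $P_h(\cdot|s,a,b)\le C\mu_{h+1}$. The opponent follows an arbitrary adaptive strategy, and its actions $b$ are never revealed.

**Corollary 2.** *Suppose $\mathcal F$ contains a pair $(V,\pi)$ such that, for all $h$, $s$ and $b$,*
$$V_h(s)\le\sum_a\pi_h(a|s)\Big(r_h(s,a,b)+\mathbb E_{s'\sim P_h(\cdot|s,a,b)}V_{h+1}(s')\Big).$$
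*Then, with probability at least $1-\delta$, AAC earns total reward at least $TV_1(s_1)-\widetilde O(H^{3/2}\sqrt{CAT\log(2N)})$.*

The Nash value function together with a maximin policy is one such pair. The bound does not depend on the number of states or of opponent actions.

## 4 Conclusion

Under smooth transitions, exploration does not need a solution of the Bellman equation. A subsolution suffices, and it continues to suffice when the environment is adversarial. The method keeps the multiplier of the regularized Lagrangian and replaces the regression that fits it by a common price.

Three questions remain open. The first is whether AAC can be implemented efficiently for structured classes. The second is the optimal dependence on $H$ and $A$; in particular, we do not recover VAC's rate for linear MDPs, which has no polynomial factor in $A$. The third is whether certificates can be matched under conditions other than smoothness, such as ordinary coverability.

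## A Technical Lemmas

**Lemma 2 (Ville's inequality).** *If $(W_k)$ is a nonnegative supermartingale with $W_0=1$, then $\mathbb P(\sup_kW_k\ge c)\le1/c$ for every $c>0$.*

**Lemma 3 (one-sided test).** *Let $(m_i,Z_i)$ be an adapted sequence with $0\le m_i\le1/\beta$ and $|Z_i|\le2$. Suppose each $m_iZ_i$ has nonpositive conditional mean given the past. Then*
$$\mathbb P\Big(\exists k:\ \sum_{i\le k}\big(m_iZ_i-\tfrac\beta2m_i^2\big)>\frac{8\iota}\beta\Big)\le e^{-\iota}.$$

*Proof.* Let $\eta=\beta/8$ and $y_i=\eta m_iZ_i$. Then $|y_i|\le1/4$ and $y_i^2\le\eta\frac\beta2m_i^2$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$,
$$\exp\big(\eta(m_iZ_i-\tfrac\beta2m_i^2)\big)\le1+y_i.$$
The running product of the left-hand sides is therefore a nonnegative supermartingale. Apply Lemma 2 with $c=e^\iota$. ∎

**Lemma 4 (low rank implies smoothness).** *If a family of probability measures spans a space of dimension $d$, there is a probability measure $\mu$ such that $\nu\le2d\,\mu$ for every member $\nu$.*

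*Proof.* We use the barycentric spanner argument of Awerbuch and Kleinberg (2008). The family is bounded in total variation, so its coordinates in a fixed basis are bounded. Choose members $\nu_1,\dots,\nu_d$ whose determinant is, in absolute value, at least half the supremum over all such choices. By Cramer's rule, every member equals $\sum_ic_i\nu_i$ with $|c_i|\le2$. Take $\mu=\frac1d\sum_i\nu_i$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

**Notation and preparation.** If $\mathcal F$ contains no certificate, the regret is nonpositive. Otherwise, fix a certificate $f^\star$ with claim $v^\star$.

Within an auction, let $\mathcal L_t$, $u_{t,h}^f$, $g_{t,h}$ and $\langle\cdot\rangle_t$ denote the quantities in force during episode $t$. They are determined before that episode starts. The live set only shrinks and the handicaps only grow, so (3) gives
$$g_{t+1,h}(s)\le g_{t,h}(s)\qquad\text{for all }h,s.\tag{7}$$

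After $k\ge1$ raises, a handicap is at least $\min\{1,(1+1/H)^{k-1}/T\}$. Since $\log(1+1/H)\ge1/(2H)$, it equals one after $K$ raises. Each handicap thus moves along a fixed sequence with at most $K$ values below one.

When $u_h^f=1$, the increment (6) is nonpositive and no further raise occurs. The increment is also nonpositive for $h=H$, so $u_{t,H}^f=0$ throughout.

For $h<H$, define
$$U_{t,h}^f=\sup_{\nu\le C\mu_{h+1}}\mathbb E_{s\sim\nu}\big[V_{h+1}^f(s)-g_{t,h+1}(s)\big].$$
The supremum is over probability measures on the $\sigma$-algebra of Assumption 1, with respect to which the price is measurable. By (7), $U_{t,h}^f$ is nondecreasing in $t$. Call a raise of $u_h^f$ at the end of episode $t$ *false* if $u_{t,h}^f\ge U_{t,h}^f$.

We use three lemmas, proved in Appendix B.2.

**Lemma 5 (the tests are reliable).** *With probability at least $1-\delta$, in every auction:*

- *$f^\star$ is not removed;*
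- *at most $|\mathcal G|/T$ pairs $(f,h)$ ever undergo a false raise.*

**Lemma 6 (handicaps are small on average).** *On the event of Lemma 5, in every episode $t$ of every auction,*
$$\langle u_{t,1}\rangle_t\le eH\,(CA\beta+2/T).$$

**Lemma 7 (the price is earned).** *In every auction, surely,*
$$\sum_t\Big(g_{t,1}(s_1)-\sum_{h=1}^Hr_{t,h}\Big)\le\frac{9HK\iota}\beta,$$
*where $t$ ranges over the episodes played in that auction.*

**Main proof.** We work on the event of Lemma 5. Consider one call $\mathsf{Auction}(\mathcal G,n)$ made with target $v$. The doubling rule ensures $n\le T$. We split its shortfall as
$$\sum_t\Big(v-\sum_hr_{t,h}\Big)=\underbrace{\sum_t\big(v-g_{t,1}(s_1)\big)}_{\text{(i)}}+\underbrace{\sum_t\Big(g_{t,1}(s_1)-\sum_hr_{t,h}\Big)}_{\text{(ii)}}.$$

**Step 1: bounding term (i).** Every $f\in\mathcal G$ has $V_1^f(s_1)\ge v$. Hence (3) gives
$$\big(v-g_{t,1}(s_1)\big)\langle1\rangle_t-\langle u_{t,1}\rangle_t\le\big\langle(V_1(s_1)-u_{t,1}-g_{t,1}(s_1))_+\big\rangle_t\le A\beta.$$
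An episode is played only when $\langle1\rangle_t>1/2$. By Lemma 6,
$$v-g_{t,1}(s_1)\le2A\beta+2eH(CA\beta+2/T)\le8HCA\beta+11H/T.$$
There are at most $n\le T$ episodes, so $\text{(i)}\le8HCA\beta n+11H$.

**Step 2: combining with term (ii).** Lemma 7 gives $\text{(ii)}\le9HK\iota/\beta$. With $\beta=\sqrt{K\iota/(CAn)}$, the shortfall of the auction is at most
$$17H\sqrt{CAK\iota n}+11H\le28H\sqrt{CAK\iota n}.\tag{8}$$

**Step 3: summing over the auctions of one target.** Group these auctions into *rounds*, each consisting of the calls that share the same set $\mathcal G$.

A round has budgets $1,2,4,\dots,n$. All its calls except the last use their full budget, and the last plays at least one episode. Its length $\ell$ is therefore at least $n$. Summing (8) as a geometric series bounds the shortfall of the round by $96H\sqrt{CAK\iota\ell}$.

Each completed round at least halves $\mathcal G$, so a target has at most $M$ rounds. Let $L_v$ be the number of episodes played with target $v$. By the Cauchy–Schwarz inequality,
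$$\sum_{t\text{ with target }v}\Big(v-\sum_hr_{t,h}\Big)\le\Lambda\sqrt{L_v}.\tag{9}$$

**Step 4: summing over the targets.** Let $v_0\in(v^\star-\varepsilon,v^\star]$ be the first target that is at most $v^\star$, and let $v_k=v_0+k\varepsilon$. With target $v_0$, the set $\mathcal G$ contains $f^\star$ and never becomes empty. So no lower target is used, and (9) yields
$$\mathsf{Regret}(T)\le\sum_{k\ge0:\ v_k\le1}\Big(\Lambda\sqrt{L_{v_k}}-(v_k-v^\star)L_{v_k}\Big).$$

The terms $k=0$ and $k=1$ together contribute at most $\Lambda\sqrt{2T}+\varepsilon T$.

For $k\ge2$ we have $1\ge v_k-v^\star>(k-1)\varepsilon$. Maximizing over $L_{v_k}$ bounds the $k$-th term by $\Lambda^2/(4(k-1)\varepsilon)$. Also $k-1<1/\varepsilon\le T$. With $\varepsilon=\Lambda/\sqrt T$, we conclude that
$$\mathsf{Regret}(T)\le\Lambda\sqrt T\Big(\sqrt2+1+\frac{1+\log T}4\Big)\le(3+\log T)\,\Lambda\sqrt T.\qquad∎$$

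### B.2 Proof of key lemmas

#### B.2.1 Proof of Lemma 1

For $q\in\Delta(\mathcal A)$, let
$$c^f(q)=\min_{a:\ \pi^f(a)>0}\frac{q(a)}{\pi^f(a)},\qquad F(q)=\big\langle x\,c(q)\,\pi\big\rangle\in\mathbb R_{\ge0}^{\mathcal A}.$$
Both maps are continuous. We have $c^f(q)\pi^f\le q$, with equality in at least one coordinate, and in particular $c^f(q)\le1$.

Fix $\kappa>0$, and apply Brouwer's theorem to $q\mapsto(F(q)+\kappa\mathbf 1)/\|F(q)+\kappa\mathbf 1\|_1$. This gives a strictly positive $q_\kappa\in\Delta(\mathcal A)$ and a number $\theta_\kappa\le A(1+\kappa)$ with
$$F(q_\kappa)+\kappa\mathbf 1=\theta_\kappa q_\kappa.$$
Divide coordinate $a$ by $q_\kappa(a)$ and sum over $a$:
$$A\theta_\kappa\ge\Big\langle x\sum_a\frac{c(q_\kappa)\pi(a)}{q_\kappa(a)}\Big\rangle\ge\langle x\rangle=A.$$
Thus $\theta_\kappa\ge1$. Letting $\kappa\to0$ along a convergent subsequence gives $q\in\Delta(\mathcal A)$ and $\theta\ge1$ with $F(q)=\theta q$.

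Set $\lambda^f=x^fc^f(q)/\theta$. Then $\langle\lambda\pi\rangle=q$, and summing over actions gives $\langle\lambda\rangle=1$. Finally, $\lambda^f\pi^f\le x^fq/\theta\le x^fq$. ∎

#### B.2.2 Proof of Lemma 5

Condition on the history at the start of an auction. This fixes $\mathcal G$, $\beta$ and $\Theta$. The bracketed terms in (5) and (6) lie in $[-2,1]$, and the weights lie in $[0,1/\beta]$.

**Step 1: the certificate survives.** Suppose $f^\star$ is live at a step with history $\mathfrak h$, state $s$ and positive price. The weight that $f^\star$ receives when $a$ is played, multiplied by $\bar\pi(a)$, equals $\lambda^{f^\star}\pi_h^{f^\star}(a|s)$. The latter vanishes when $\bar\pi(a)=0$. Therefore
$$\mathbb E\Big[m_h^{f^\star}\big(V_h^{f^\star}(s)-r_h-V_{h+1}^{f^\star}(s_{h+1})\big)\,\Big|\,\mathfrak h\Big]=\lambda^{f^\star}\mathcal E_h(f^\star,\mathfrak h)\le0.$$
At zero price the weight is zero. By Lemma 3, the probability that $X^{f^\star}$ ever exceeds $\Theta$ is at most $e^{-\iota}$.

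**Step 2: false raises are rare.** Fix $f\in\mathcal G$, a step $h<H$, and one of the possible handicap values $u<1$. The indicator
$$I_t=\mathbf 1\big\{f\in\mathcal L_t,\ \ u_{t,h}^f=u,\ \ u\ge U_{t,h}^f\big\}$$
is determined before episode $t$.

The weight $m_{t,h}^f$ is determined by the history and the action. Given both, the law of $s_{t,h+1}$ is at most $C\mu_{h+1}$. By the definition of $U_{t,h}^f$, the variable
$$I_t\,m_{t,h}^f\big(V_{h+1}^f(s_{t,h+1})-g_{t,h+1}(s_{t,h+1})-u\big)$$
has nonpositive conditional mean. By Lemma 3, the partial sums of $I_t\,\Delta Y_{t,h}^f$ ever exceed $\Theta$ with probability at most $e^{-\iota}$.

Suppose a false raise from the value $u$ occurs at the end of episode $t$. For every $\tau\le t$ in the auction, monotonicity gives $U_{\tau,h}^f\le U_{t,h}^f\le u$. So $I_\tau=1$ in exactly those episodes $\tau\le t$ in which the handicap was $u$. The partial sum up to $t$ then equals the account $Y_h^f$, which exceeds $\Theta$. Hence a false raise from $u$ has probability at most $e^{-\iota}$.

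**Step 3: the union bound.** The expected number of pairs $(f,h)$ with a false raise is at most $|\mathcal G|HKe^{-\iota}$. By Markov's inequality, this number exceeds $|\mathcal G|/T$ with probability at most $THKe^{-\iota}$.

There are at most $T$ auctions, so the total failure probability is at most $T(1+THK)e^{-\iota}\le\delta$. ∎

#### B.2.3 Proof of Lemma 6

Fix an episode $t$ and a step $h<H$. For $f\in\mathcal L_t$, put
$$w^f=u_{t,h+1}^f+C\,\mathbb E_{s\sim\mu_{h+1}}\big(V_{h+1}^f(s)-u_{t,h+1}^f-g_{t,h+1}(s)\big)_+.$$
Then $w^f\ge0$. The inequality $z\le u+(z-u)_+$, integrated against any $\nu\le C\mu_{h+1}$, shows that $U_{t,h}^f\le w^f$. The constraint in (3) holds at every state, so
$$\langle w\rangle_t\le\langle u_{t,h+1}\rangle_t+CA\beta.\tag{10}$$

Suppose $(f,h)$ has had no false raise. Either $u_{t,h}^f=0$, or the last raise occurred at the end of some episode $\tau<t$. In the latter case,
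$$u_{\tau,h}^f<U_{\tau,h}^f\le U_{t,h}^f\le w^f.$$
In both cases, $u_{t,h}^f\le(1+1/H)w^f+1/T$.

By Lemma 5, at most $|\mathcal G|/T$ other candidates remain, and their handicaps are at most one. Averaging and using (10),
$$\langle u_{t,h}\rangle_t\le\Big(1+\frac1H\Big)\big(\langle u_{t,h+1}\rangle_t+CA\beta\big)+\frac2T.$$
Iterate from $\langle u_{t,H}\rangle_t=0$, and use $(1+1/H)^H\le e$. ∎

#### B.2.4 Proof of Lemma 7

We first show that, at every step of every episode,
$$g_h(s_h)-r_h-g_{h+1}(s_{h+1})\le\big\langle\Delta X_h+\Delta Y_h\big\rangle.\tag{11}$$
If $g_h(s_h)=0$, the left side is nonpositive and the right side is zero.

Otherwise, take any $f$ with $m_h^f>0$. By (4), $x^f\ge m_h^f>0$, so
$$g_h(s_h)=V_h^f(s_h)-u_h^f-\beta x^f\le V_h^f(s_h)-u_h^f-\beta m_h^f.$$
Subtract $r_h+g_{h+1}(s_{h+1})$ and multiply by $m_h^f$. The right side becomes exactly $\Delta X_h^f+\Delta Y_h^f$. Averaging with $\langle m_h\rangle=1$ proves (11).

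Now sum (11) over the steps and episodes of the auction. The left side telescopes to the quantity in the lemma. The right side is the average over $f\in\mathcal G$ of all increments that $f$ receives while it is live. Each increment is at most $\max_m(m-\beta m^2/2)=1/(2\beta)$. For a fixed $f$, we bound the two accounts.

- The account $X^f$ is at most $\Theta$ before the last episode in which $f$ is live. Its increments therefore total at most $\Theta+H/(2\beta)$.
- For each $h<H$ and each of the at most $K$ handicap values below one, the increments $\Delta Y_h^f$ received at that value total at most $\Theta+1/(2\beta)$. All other increments $\Delta Y_h^f$ are nonpositive.

The total for each $f$ is at most
$$\Theta+\frac H{2\beta}+(H-1)K\Big(\Theta+\frac1{2\beta}\Big)\le HK\Big(\Theta+\frac1\beta\Big)\le\frac{9HK\iota}\beta.\qquad∎$$

### B.3 Proof of the corollaries

**Corollary 1.** Let $f$ attain the maximum, and round each $\zeta_h(f)\in[0,1]$ up to a multiple $z_h$ of $1/T$. Put $Z_h=\sum_{k\ge h}z_k$ and $\widetilde V_h=(V_h^f-Z_h)_+$. We check that $(\widetilde V,\pi^f)$ is a certificate.

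At a history that ends in a state with $\widetilde V_h(s)=0$, the inequality holds because rewards and critics are nonnegative. At any other history, with expectations taken under $\pi^f$,
$$\widetilde V_h(s)=V_h^f(s)-Z_h\le\mathbb E\big[r+V_{h+1}^f(s')\big]-Z_{h+1}\le\mathbb E\big[r+\widetilde V_{h+1}(s')\big].$$
The claim of this certificate is at least $v^f-\sum_h\zeta_h(f)-H/T$.

The new critics are functions of the old ones, so Assumption 1 still holds. Apply Theorem 1 with $|\widetilde{\mathcal F}|\le N(T+1)^H$. ∎

**Corollary 2.** Given the learner's history, the opponent's current action has some conditional law. Moves are simultaneous, so this law does not depend on the learner's current action. Thus $P(\cdot|\mathfrak h,a)$ is a mixture over $b$ of the game's kernels, with the same weights for every $a$. Such mixtures preserve both smoothness and the assumed inequality. So $(V,\pi)$ is a certificate, and Theorem 1 applies. ∎

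### B.4 Proof of Theorem 2

**Step 1: the instances.** Let $\mathcal A=\{\pm1\}$. The first $H-1$ actions descend a binary tree with $C$ leaves and earn no reward. The last state consists of the leaf and a fresh uniform vector $z\in\{\pm1\}^J$. Assumption 1 holds with $\mu_h$ uniform on the states of step $h$.

Set $k=\lceil8T/C\rceil$ and $\epsilon^2=\log(J/16)/(4k)$. The hypotheses give $k\le9T/C\le T/2$ and $\epsilon\le1/2$.

In the MDP $\mathcal M_{c,j}$, the final action $a$ earns a Bernoulli reward. Its mean is $\frac12+\epsilon az_j$ at leaf $c$, and $\frac12$ at every other leaf. Let $\mathcal F$ consist of one optimal pair for each of these $CJ$ MDPs, so that $v^\star=\frac12+\epsilon$ in each of them. Let $\mathcal M_0$ be the MDP in which all means are $\frac12$.

**Step 2: some leaf is rarely visited.** Let $n_c$ be the number of visits to leaf $c$. Under $\mathcal M_0$, some leaf $c$ has $\mathbb E[n_c]\le T/C$, and hence $\mathbb P_0(n_c<k)\ge7/8$.

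Generate the successive visits to $c$ from i.i.d. pairs $(z,y)\in\{\pm1\}^J\times\{\pm1\}$, with reward $(1+ay)/2$. These pairs are uniform under $\mathcal M_0$. Under $\mathcal M_{c,j}$ they have density $1+2\epsilon yz_j$ relative to the uniform law. The event $\{n_c<k\}$ is determined by the first $k$ pairs and by independent randomness whose law is the same in all these MDPs.

Draw $j$ uniformly from $[J]$. The resulting law of the first $k$ pairs has $\chi^2$-divergence
$$\frac{(1+4\epsilon^2)^k-1}J\le\frac1{16}$$
from the uniform law. The total variation distance is therefore at most $1/8$, and $\mathbb P_{c,j}(n_c<k)\ge3/4$ for some $j$.

**Step 3: the regret.** In $\mathcal M_{c,j}$, an episode that reaches $c$ has expected reward at most $v^\star$. Every other episode has expected reward $v^\star-\epsilon$. Using $\log(J/16)\ge\frac15\log J$,
$$\mathbb E[\mathsf{Regret}(T)]\ge\epsilon\,\mathbb E[T-n_c]\ge\frac38\epsilon T\ge\frac1{16}\sqrt{CT\log(J/16)}\ge\frac1{36}\sqrt{CT\log J}.\qquad∎$$
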